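# A Direct Proof of the Data-Driven Co-Design Criterion for Distributed Event-Triggered Network Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—This note gives a short, self-contained proof of the criterion of Wang, Sun, Wang, Allgöwer, and Chen for co-designing a controller and a distributed event-triggering scheme (ETS) from data with quadratically bounded noise. The linear matrix inequalities (LMIs) of the criterion are evaluated on explicit vectors, and the values are added over one sampling period. No model-based theorem, free-matrix inequality, Schur complement, or S-procedure is invoked, and the stability obtained is exponential. The weight of the triggering error is kept as a parameter, because it appears to be misprinted in the original LMIs. With the printed weight, a stabilizing gain is shown to exist for all thresholds, and the original gain formula is proved when the local thresholds are at most one. An example shows that this formula can fail for large thresholds. With the corrected weight, the thresholds are unrestricted.**

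## I. Introduction

Subsystems that share a communication network can save resources by transmitting their states only when a local test calls for it. Girard [2] relaxed such tests by means of an internal dynamic variable. Stability conditions for sampled-data loops are often derived with looped-functionals [3] and the descriptor method [4]. When the plant is unknown, the matrix S-lemma of [5] allows one to treat all plants that are compatible with a noisy experiment.

These tools were combined for a single discrete-time plant in [6], and for interconnected systems in [1]. The main result of [1] is its Theorem 3, a set of data-based LMIs whose solution yields the controller gain and the triggering matrices. (Numbers and formulas quoted from [1] refer to the arXiv version.) Its proof has three stages. First, a looped-functional is differenced and bounded by the free-matrix summation inequality of [7], which gives an analysis theorem. Second, the argument is repeated in new coordinates, which gives a model-based design theorem. Third, the model is removed using a representation lemma from [5], the full-block S-procedure [8], and Schur complements.

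The proof in [6] also passes through a looped-functional and a model-based theorem, and the survey [9] presents that result on the same basis. A smaller functional is used for a consensus problem in [10], at the price of a more conservative criterion. We know of no shorter proof for the LMIs of [1].

That route explains how the LMIs were found, but less is needed to prove them sufficient. A negative definite matrix is negative on any nonzero vector we care to choose. For a suitable choice, the auxiliary terms either cancel or have a nonnegative sum over a sampling period. Testing LMIs on trajectories is a familiar idea: it is the easy direction of the S-procedure and of semidefinite duality, see, e.g., [11].

This note makes two contributions.

**c1)** We prove the data-driven criterion in one stage, keeping all its decision variables. The proof gives exponential stability. It also shows that the change of coordinates is nonsingular, which [1] assumes.

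**c2)** We settle the statement as printed. Its existence claim holds for all thresholds. Its gain formula holds when all $\sigma_1^i\le1$, but not in general. Correcting one weight matrix removes this restriction.

Section II describes the system and the data. Section III contains the criterion and its proof, Section IV gives the counterexample, and Section V concludes.

*Notation.* For symmetric $R$, possibly indefinite, $|a|_R^2:=a^\top Ra$, and $|a|$ is the Euclidean norm. The operator ${\rm col}$ stacks its arguments, ${\rm Sym}\{M\}:=M+M^\top$, and $\ast$ marks a block determined by symmetry. Empty sums are zero.

## II. Problem Formulation

### A. Network systems under sampled-data control

Consider $N$ coupled subsystems with joint state $x={\rm col}(x_1,\dots,x_N)\in\mathbb R^n$ and joint input in $\mathbb R^m$. All subsystems are sampled at the times $\tau_v:=vh$, $v\in\mathbb N$. The period $h$ is a fixed integer with $1\le\underline h\le h\le\bar h$. Let $\hat x_i(t)$ be the latest sample transmitted by subsystem $i$, with $\hat x(0)=x(0)$. The closed loop is
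$$x(t+1)=Ax(t)+BK\hat x(t),\qquad t\in\mathbb N, \tag{1}$$
and $\hat x(t)$ is constant for $\tau_v\le t<\tau_{v+1}$.

### B. Systems consistent with noisy data

The matrices $A$ and $B$ are unknown. An offline experiment provides matrices $X$, $U$, and $X^+$ of states, inputs, and successor states. They satisfy
$$X^+=AX+BU+B_wW, \tag{2}$$
where $B_w$ is known and the noise matrix $W$ is not.

**Assumption 1** (Noise bound). For a known symmetric matrix $\Phi=\begin{bmatrix}Q_d&S_d\\ \ast&R_d\end{bmatrix}$, the noise obeys
$$[\,W\ \ I\,]\,\Phi\,[\,W\ \ I\,]^\top\succeq0. \tag{3}$$

Let $\Sigma_{AB}$ be the set of all $[A\ B]$ for which (2) and (3) hold with some $W$. It contains the true system and is therefore nonempty. The data enter the LMIs through
$$\Theta_{AB}:=E\Phi E^\top,\qquad E:=\begin{bmatrix}-X&0\\-U&0\\X^+&B_w\end{bmatrix}.$$

## III. Main Results

Subsection III-A recalls the ETS, and Subsection III-B proves an elementary inequality. The criterion is established in Subsection III-C.

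### A. Distributed dynamic ETS

Throughout, the scalar parameters satisfy
$$\sigma_1^i\ge0,\quad\sigma_2^{ij}\ge0,\quad\lambda_i>0,\quad\theta_i>0,\quad1-\lambda_i-1/\theta_i\ge0. \tag{4}$$
For triggering matrices $\Omega_i\succ0$, define
$$\varphi_i(x):=\sigma_1^i|x_i|^2_{\Omega_i}+\sum_{j\ne i}\sigma_2^{ij}|x_i-x_j|^2_{\Omega_i},\qquad\rho_i:=\varphi_i(x)-|x_i-\hat x_i|^2_{\Omega_i}.$$
At each $\tau_v$ with $v\ge1$, subsystem $i$ transmits, and so resets $\hat x_i$ to $x_i$, exactly when
$$\eta_i+\theta_i\rho_i<0. \tag{5}$$
The dynamic variable starts from $\eta_i(0)\ge0$ and follows
$$\eta_i(\tau_{v+1})=(1-\lambda_i)\eta_i(\tau_v)+\rho_i(\tau_v), \tag{6}$$
where, as in [1], $\rho_i(\tau_v)$ is the value after a possible reset.

Put $\Omega:={\rm blkdiag}\{\Omega_i\}$ and $\Omega_a:={\rm blkdiag}\{\sigma_1^i\Omega_i\}$. Let $\Omega_b$ be the symmetric matrix of the quadratic form $\sum_i\sum_{j\ne i}\sigma_2^{ij}|x_i-x_j|_{\Omega_i}^2$. Then
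$$\sum_i\rho_i=|x|^2_{\Omega_a+\Omega_b}-|x-\hat x|^2_\Omega. \tag{7}$$

We call the closed loop *exponentially stable* if there are $c>0$ and $\kappa\in(0,1)$ such that every solution satisfies
$$|x(t)|^2+\sum_i\eta_i(\tau_v)\le c\,\kappa^v\Big(|x(0)|^2+\sum_i\eta_i(0)\Big),\qquad\tau_v\le t<\tau_{v+1}.$$
This implies the asymptotic stability and the convergence of $\eta_i$ considered in [1]. The next fact is standard [2], [1].

**Lemma 1** (Sign of the dynamic variable). *For all $i$ and $v$, $\eta_i(\tau_v)\ge0$.*

*Proof:* Suppose $\eta_i(\tau_v)\ge0$. Either (5) fails at $\tau_v$, or a reset makes $\rho_i=\varphi_i\ge0$. In both cases $\rho_i(\tau_v)\ge-\eta_i(\tau_v)/\theta_i$, so (4) and (6) give $\eta_i(\tau_{v+1})\ge0$. ∎

### B. A summation inequality

The following is a weak form of the inequality of Seuret, Gouaisbaut, and Fridman [12]. It amounts to Bessel's inequality for two orthogonal vectors.

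**Lemma 2** (Summation inequality). *Let $R\succ0$, let $z_a,\dots,z_b$ be vectors with $\ell:=b-a\ge1$, and put*
$$y_s:=z_{s+1}-z_s,\qquad\gamma_1:=\frac{z_b-z_a}{\ell},\qquad\gamma_2:=\frac1\ell\Big(z_b+z_a-\frac2{\ell+1}\sum_{s=a}^bz_s\Big).$$
*Then $\ell\big(|\gamma_1|_R^2+3|\gamma_2|_R^2\big)\le\sum_{s=a}^{b-1}|y_s|_R^2$.*

*Proof:* Let $c_s:=(2s+1-a-b)/(\ell+1)$, and sum over $a\le s<b$. We have $\sum c_s=0$ and $\sum c_s^2=\frac{\ell(\ell-1)}{3(\ell+1)}\le\frac\ell3$. Also $\sum y_s=\ell\gamma_1$ and, by summation by parts, $\sum c_sy_s=\ell\gamma_2$. Hence
$$0\le\sum|y_s-\gamma_1-3c_s\gamma_2|_R^2\le\sum|y_s|_R^2-\ell|\gamma_1|_R^2-3\ell|\gamma_2|_R^2.\qquad∎$$

### C. Data-driven controller design

We first list the matrices of [1]. Let $H_1,\dots,H_7$ select the seven blocks of a vector in $\mathbb R^{7n}$. Put $Y:=H_2-H_1$, $\mathcal D:=(H_1+2H_2)^\top$, and
$$\begin{aligned}
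\Pi_1&:=\Pi_3+\Pi_7,&\Pi_2&:=\Pi_4+\Pi_6,\\
\Pi_3&:={\rm col}(0,0,H_1-H_3,H_5-H_3),&\Pi_4&:={\rm col}(0,0,H_4-H_1,H_6-H_4),\\
\Pi_5&:={\rm col}(H_3,H_4,0,H_5),&\Pi_6&:=-{\rm col}(H_3,H_4,Y,H_1),\\
\Pi_7&:={\rm col}(H_3,H_4,Y,H_2),&\Pi_8&:={\rm col}(H_3,H_4,0,H_6),\\
\Pi_9&:={\rm col}(H_1-H_3,\,H_1+H_3-2H_5),&\Pi_{10}&:={\rm col}(H_4-H_1,\,H_4+H_1-2H_6).
\end{aligned}$$
The matrices $\Omega^z,\Omega_a^z,\Omega_b^z$ are built from variables $\Omega_i^z$ in the way that $\Omega,\Omega_a,\Omega_b$ are built from $\Omega_i$. Our only addition is a symmetric weight $\Lambda$. The LMIs of [1, Theorem 3] are the case $\Lambda=\Omega_a^z$.

**Theorem 1** (Data-driven co-design). *Let Assumption 1 and (4) hold. Suppose that there are matrices $P,R_1,R_2,\Omega_i^z\succ0$, $\Lambda=\Lambda^\top$, $S,M_1,M_2,G,K_c$, and a scalar $\varepsilon>0$ such that, for $\varsigma=1,2$ and $h\in\{\underline h,\bar h\}$,*
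$$\mathcal L_\varsigma(h):=\begin{bmatrix}\mathcal T_1&\mathcal F+\mathcal T_2&0\\ \ast&\Xi_0+h\Xi_\varsigma+\bar\Psi+\mathcal Q^z+\mathcal T_3&hM_\varsigma\\ \ast&\ast&-h\mathcal R_\varsigma\end{bmatrix}\prec0, \tag{8}$$
*where*
$$\begin{aligned}
\Xi_0&:={\rm Sym}\{\Pi_1^\top S\Pi_2-\Pi_3^\top S\Pi_4+M_1\Pi_9+M_2\Pi_{10}\}\\
&\qquad+Y^\top(R_2-R_1)Y+H_2^\top PH_2-H_1^\top PH_1,\\
\Xi_1&:={\rm Sym}\{\Pi_5^\top S\Pi_6\}+Y^\top R_2Y,\qquad\Xi_2:={\rm Sym}\{\Pi_7^\top S\Pi_8\}+Y^\top R_1Y,\\
\mathcal Q^z&:=H_3^\top(\Omega_a^z+\Omega_b^z)H_3-(H_3-H_7)^\top\Lambda(H_3-H_7),\\
\bar\Psi&:=-{\rm Sym}\{\mathcal DGH_2\},\qquad\mathcal F:={\rm col}(GH_1,K_cH_7),\\
\mathcal R_\varsigma&:={\rm blkdiag}\{R_\varsigma,3R_\varsigma\},\qquad\mathcal V_1:=[\,I_{n+m}\ \ 0\,],\qquad\mathcal V_2:=[\,0\ \ \mathcal D\,],\\
\mathcal T_1&:=\varepsilon\mathcal V_1\Theta_{AB}\mathcal V_1^\top,\qquad\mathcal T_2:=\varepsilon\mathcal V_1\Theta_{AB}\mathcal V_2^\top,\qquad\mathcal T_3:=\varepsilon\mathcal V_2\Theta_{AB}\mathcal V_2^\top.
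\end{aligned}$$
*Then $G$ is nonsingular. Let $K=K_cG^{-1}$, and let the triggering matrices satisfy*
$$G^\top\Omega_aG=\Omega_a^z,\qquad G^\top\Omega_bG=\Omega_b^z,\qquad G^\top\Omega G\succeq\Lambda. \tag{9}$$
*Then the closed loop (1), (5), (6) is exponentially stable for every $[A\ B]\in\Sigma_{AB}$ and every integer $h\in[\underline h,\bar h]$.*

*Proof:* Fix such $[A\ B]$ and $h$. Since (8) is affine in $h$, there is $\delta>0$ with $\mathcal L_\varsigma(h)\preceq-\delta I$ for $\varsigma=1,2$. Take any vectors $z_0,\dots,z_h,\hat z$ with
$$Gz_{t+1}=AGz_t+BK_c\hat z,\qquad0\le t<h, \tag{10}$$
and put $y_t:=z_{t+1}-z_t$ and $q:=|z_0|^2_{\Omega_a^z+\Omega_b^z}-|z_0-\hat z|^2_\Lambda$. We claim that
$$|z_h|_P^2-|z_0|_P^2+hq\le-\delta\sum_{t=0}^{h-1}|z_t|^2. \tag{11}$$

*Step 1: Test vectors.* For $0\le t<h$, let
$$\xi_t:={\rm col}\Big(z_t,\ z_{t+1},\ z_0,\ z_h,\ \frac1{t+1}\sum_{s=0}^tz_s,\ \frac1{h-t+1}\sum_{s=t}^hz_s,\ \hat z\Big),$$
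$$\mu_t:=\mathcal D^\top\xi_t,\qquad p_t:=[A\ B]^\top\mu_t,\qquad\alpha_t:=\frac{\Pi_9\xi_t}t,\qquad\beta_t:=\frac{\Pi_{10}\xi_t}{h-t}.$$
For $t=0$ we have $\Pi_9\xi_0=0$, and we set $\alpha_0:=0$.

Evaluate the quadratic form of $\mathcal L_1(h)$ at ${\rm col}(p_t,\xi_t,-\alpha_t)$ and that of $\mathcal L_2(h)$ at ${\rm col}(p_t,\xi_t,-\beta_t)$. Average the two values with weights $t/h$ and $(h-t)/h$. The terms containing $M_1$ add up to $2\xi_t^\top M_1(\Pi_9\xi_t-t\alpha_t)=0$, and those containing $M_2$ cancel in the same way. What remains is
$$|z_{t+1}|_P^2-|z_t|_P^2+q+J_t^D+J_t^S+J_t^R\le-\delta|z_t|^2, \tag{12}$$
where
$$\begin{aligned}
J_t^D&:=\varepsilon|{\rm col}(p_t,\mu_t)|^2_{\Theta_{AB}}+2\mu_t^\top(AGz_t+BK_c\hat z-Gz_{t+1}),\\
J_t^S&:=2\xi_t^\top\big[\Pi_1^\top S\Pi_2-\Pi_3^\top S\Pi_4+t\,\Pi_5^\top S\Pi_6+(h-t)\Pi_7^\top S\Pi_8\big]\xi_t,\\
J_t^R&:=(h-1-t)|y_t|_{R_1}^2+(t+1)|y_t|_{R_2}^2-t|\alpha_t|^2_{\mathcal R_1}-(h-t)|\beta_t|^2_{\mathcal R_2}.
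\end{aligned}$$

*Step 2: Summation over the period.* Each of these three terms has a nonnegative sum over $0\le t<h$.

By (2), $E^\top{\rm col}(p_t,\mu_t)=[\,W\ \ I\,]^\top B_w^\top\mu_t$. So the first part of $J_t^D$ is nonnegative by (3), and the second part vanishes by (10).

For $0\le t\le h$, put
$$f_t:={\rm col}\Big(tz_0,\,tz_h,\,z_t-z_0,\,\sum_{s=1}^tz_s\Big),\qquad g_t:={\rm col}\Big((h-t)z_0,\,(h-t)z_h,\,z_h-z_t,\,\sum_{s=t}^{h-1}z_s\Big).$$
For $t<h$, the definitions give
$$\begin{aligned}f_t&=(t\Pi_5+\Pi_3)\xi_t,&g_t&=((h-t)\Pi_8+\Pi_4)\xi_t,\\ f_{t+1}&=f_t+\Pi_7\xi_t,&g_{t+1}&=g_t+\Pi_6\xi_t.\end{aligned}$$
Thus $J_t^S=2f_{t+1}^\top Sg_{t+1}-2f_t^\top Sg_t$. Its sum is zero because $f_0=g_h=0$.

Lemma 2 on $[0,t]$ and on $[t,h]$ gives
$$t|\alpha_t|^2_{\mathcal R_1}+(h-t)|\beta_t|^2_{\mathcal R_2}\le\sum_{s=0}^{t-1}|y_s|_{R_1}^2+\sum_{s=t}^{h-1}|y_s|_{R_2}^2.$$
As $t$ runs over the period, an index $s$ occurs $h-1-s$ times in the first sum and $s+1$ times in the second. Hence $\sum_tJ_t^R\ge0$. Adding up (12) now proves (11).

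*Step 3: Stability.* Any $z_h\in\ker G$ satisfies (10) with $z_0=\dots=z_{h-1}=\hat z=0$. Then (11) reads $|z_h|_P^2\le0$, so $G$ is nonsingular.

Along a solution of (1), the vectors $z_t:=G^{-1}x(\tau_v+t)$ and $\hat z:=G^{-1}\hat x(\tau_v)$ satisfy (10). By (7) and (9), $\sum_i\rho_i(\tau_v)\le q$. Put
$$V_v:=|G^{-1}x(\tau_v)|_P^2+h\sum_i\eta_i(\tau_v),$$
whose terms are nonnegative by Lemma 1. From (6) and (11),
$$V_{v+1}-V_v\le-\delta\sum_{t=\tau_v}^{\tau_{v+1}-1}|G^{-1}x(t)|^2-h\sum_i\lambda_i\eta_i(\tau_v).$$
Therefore $V_{v+1}\le\kappa V_v$, where $\kappa:=1-\min\{\delta/\lambda_{\max}(P),\lambda_1,\dots,\lambda_N\}\in(0,1)$. The same inequality gives $\delta|G^{-1}x(t)|^2\le V_v$ for $\tau_v\le t<\tau_{v+1}$. These two bounds yield exponential stability. ∎

Specializing $\Lambda$ gives the statement printed in [1].

**Corollary 1** (The printed criterion). *Let the hypotheses on the LMIs in Theorem 1 hold with $\Lambda=\Omega_a^z$. The following hold for all $[A\ B]\in\Sigma_{AB}$ and all integers $h\in[\underline h,\bar h]$.*

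1. *If all $\sigma_1^i\le1$, then the design $K=K_cG^{-1}$, $\Omega_a=G^{-\top}\Omega_a^zG^{-1}$, $\Omega_b=G^{-\top}\Omega_b^zG^{-1}$ makes the closed loop exponentially stable.*
2. *For arbitrary $\sigma_1^i\ge0$ and $\Omega_i\succ0$, an exponentially stabilizing gain exists, namely $K=0$.*

*Proof:* In case 1, $\Omega\succeq\Omega_a$, so (9) holds. In case 2, take $\hat z=0$ in (10). Then $q=|z_0|^2_{\Omega_b^z}\ge0$, and (11) shows that $G^{-1}A^hG$ is a strict contraction in the norm $|\cdot|_P$. Thus $x(t)=A^tx(0)$ decays exponentially. So does $\eta_i$, because $0\le\eta_i(\tau_{v+1})\le(1-\lambda_i)\eta_i(\tau_v)+\varphi_i(x(\tau_v))$. ∎

**Remark 1** (Error weight). By the last proof, the printed LMIs are feasible only for open-loop stable plants. Since [1] applies its method to inverted pendulums, the intended weight is presumably $\Lambda=\Omega^z$. This choice matches (7) and the single-plant criterion of [6]. Theorem 1 covers it for all thresholds.

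**Remark 2** (Recovering the triggering matrices). Let $G={\rm blkdiag}\{G_i\}$, as in [1], so that $K$ has the same zero blocks as $K_c$. Take $\Omega_i:=G_i^{-\top}\Omega_i^zG_i^{-1}$. The first condition in (9) then holds, and so does the third whenever $\Lambda\preceq\Omega^z$. The second holds if $G_i=G_j$ whenever $\sigma_2^{ij}>0$, as in the example of [1]. For unequal blocks, it holds once $x_j$ is replaced by $G_iG_j^{-1}x_j$ in $\varphi_i$ and in the definition of $\Omega_b$. The proofs are unaffected, since they use only (7) and the fact that each $\varphi_i$ is a nonnegative quadratic form.

**Remark 3** (Model-based criteria). The LMIs of [1, Theorem 2] arise from (8) by deleting the first block row and column and replacing $\bar\Psi+\mathcal T_3$ by ${\rm Sym}\{\mathcal D(AGH_1+BK_cH_7-GH_2)\}$. Our proof applies with $p_t$ omitted, and then $J_t^D=0$. It never uses the value of $\mathcal D$, so taking $G=I$, $K_c=K$, and a free matrix $\mathcal D$ covers [1, Theorem 1] as well. In both cases the gain is certified under (9), which for the printed weight requires $\sigma_1^i\le1$.

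**Remark 4** (Comparison). The vectors $\xi_t,f_t,g_t$ come from [1], [6], and the telescoping and counting in Step 2 are what remains of the looped-functional. The saving comes from the outer blocks of the test vectors. The choice of $\alpha_t$ and $\beta_t$ cancels $M_1$ and $M_2$ identically, which removes the free-matrix inequality and the Schur complements. The choice of $p_t$ turns the data blocks into the noise bound itself, which removes the representation lemma, the S-procedure, and both intermediate theorems.

## IV. Example

This section shows that the restriction in part 1 of Corollary 1 cannot simply be dropped.

Let $N=n=m=1$ and $\underline h=\bar h=1$. Take the noise-free data $X=[1\ \ 0]$ and $U=X^+=[0\ \ 1]$, with $B_w=1$, $Q_d=-I$, $S_d=0$, and $R_d=0$. The only consistent system is $A=0$, $B=1$. With $\mathcal R:={\rm diag}\{\frac14,\frac34\}$, choose
$$G=1,\quad P=2,\quad R_1=R_2=\tfrac14,\quad S=0,\quad M_\varsigma=-\Pi_{8+\varsigma}^\top\mathcal R,\quad\varepsilon=8,\quad\Lambda=\Omega_a^z=\tfrac1{16}.$$
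Here $\Omega_b^z=0$ because $N=1$.

First let $K_c=0$. Write $\xi={\rm col}(a_1,\dots,a_7)$ and $p={\rm col}(0,a_1+2a_2)+d$. The quadratic form of $\mathcal L_\varsigma(1)$ at ${\rm col}(p,\xi,\gamma)$ equals
$$\begin{aligned}&-8|d|^2+2d_1a_1-2(a_1^2+a_1a_2+a_2^2)+\tfrac14(a_2-a_1)^2+\tfrac1{16}\big(a_3^2-(a_3-a_7)^2\big)\\&\qquad-2|\Pi_9\xi|^2_{\mathcal R}-2|\Pi_{10}\xi|^2_{\mathcal R}+|\Pi_{8+\varsigma}\xi|^2_{\mathcal R}-|\gamma+\Pi_{8+\varsigma}\xi|^2_{\mathcal R}.\end{aligned}$$
The third and fourth terms add up to at most $-\frac12(a_1^2+a_2^2)$. Moreover, $2d_1a_1\le4|d|^2+\frac14a_1^2$ and $\frac1{16}a_3^2\le\frac18a_1^2+\frac12|\Pi_9\xi|^2_{\mathcal R}$. So the form is at most
$$-4|d|^2-\tfrac18a_1^2-\tfrac12a_2^2-\tfrac1{16}(a_3-a_7)^2-\tfrac12|\Pi_9\xi|^2_{\mathcal R}-|\Pi_{10}\xi|^2_{\mathcal R}-|\gamma+\Pi_{8+\varsigma}\xi|^2_{\mathcal R},$$
which vanishes only at the origin. Hence (8) holds. By continuity, it also holds for $K_c=-k$ with some $k>0$.

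Now set $\sigma_1^1:=(1+1/k)^2$ and $\Omega_1=\Omega_1^z:=1/(16\sigma_1^1)$, which leaves $\Omega_a^z=\frac1{16}$. All hypotheses of [1, Theorem 3] hold as printed, and the prescribed gain is $K=-k$. Until the next transmission, $x(t)=-kx(0)$ for $t\ge1$, and so
$$\rho_1(t)=\Omega_1x(0)^2\big(\sigma_1^1k^2-(1+k)^2\big)=0.$$
By Lemma 1, condition (5) is never met. The state stays at $-kx(0)$ and does not converge to zero when $x(0)\ne0$.

## V. Concluding Remarks

The data-driven criterion of [1] follows from a single inequality over one sampling period, obtained by evaluating the LMIs on explicit vectors. The argument gives exponential stability and the nonsingularity of $G$. With the corrected error weight, the co-design is valid for all thresholds. With the printed weight, a stabilizing gain always exists, while the prescribed gain is valid for $\sigma_1^i\le1$ and can fail for large $\sigma_1^i$.
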